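# The Optimal Trade-off between Communication Rounds and Variance Reduced Local Iterations in Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In variance reduced Federated Learning (FL), each device computes one full local gradient and runs $\tau$ stochastic iterations per round. We determine how much communication these iterations can save. Suppose that sample losses are $L$-smooth, device losses are $\lambda$-weakly convex, and device gradients have relative divergence $\bar\sigma$. For small $\epsilon$, reaching a squared gradient norm $\epsilon$ from an initial gap $\Delta$ takes
$$\min\Big\{\sqrt{\lambda L},\ \sqrt{\lambda L}\,\tau^{-1/4}+(1+\bar\sigma)\lambda\Big\}\,\frac{\Delta}{\epsilon}$$
rounds, up to one logarithm, whenever $\tau\le (L/\lambda)^2$ or $\bar\sigma$ exceeds a universal constant. The lower bound covers all randomized algorithms in this model and any number of devices. It needs only individually smooth samples. This determines the minimum training time. We also find the exact order of convergence of the FedProxVR algorithm of Dinh et al. Its local iterations divide $L$ by $\tau^{1/2}$ with SVRG but only by $\tau^{1/3}$ with SARAH, which reverses the usual ranking of the two estimators.

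## KEYWORDS

Federated Learning, Variance Reduction, Communication Complexity, Lower Bounds

## 1 INTRODUCTION

FL trains a shared model on data that stay on user devices [13]. Communication is slow, so devices perform many local iterations between two aggregations. The basic design question is how many rounds this computation saves.

Dinh et al. [7] observed that variance reduction suits this pattern. SVRG [9] and SARAH [15] need an occasional full gradient, called an *anchor*, and a device can compute one in every round. Their algorithm, FedProxVR, applies either estimator to a proximal local problem. They proved its convergence for non-convex losses and tuned its parameters to minimize training time.

However, their bound on the number of rounds is never below $2(1+\bar\sigma^2)L\Delta/\epsilon$, whatever the value of $\tau$. Gradient descent does as well with no local iterations. Thus the value of local iterations and the minimum training time remained unknown. They also noted the lack of a theoretical comparison between SVRG and SARAH, and their sufficient conditions favor SARAH. We address these questions under their assumptions.

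- We propose FedProxVR+, in which *$\tau$ local iterations act as if $L$ were $L/\sqrt\tau$*, down to a floor set by heterogeneity. No similarity of Hessians is needed.
- We prove that *no algorithm does better*, up to a logarithm. The dependence on $\tau$ is unavoidable even when all devices hold the same data.
- We deduce the *minimum training time over all algorithms*.
- We prove matching upper and lower bounds for FedProxVR itself, which show that *SVRG is polynomially better than SARAH*.

| Method | Rounds, in units of $\Delta/\epsilon$ |
|---|---|
| FedProxVR, guarantee in [7] | at least $\bar\sigma^2L$ |
| Accelerated gradient descent [4] | $\tilde O(\sqrt{\lambda L})$ |
| FedProxVR with SARAH (Theorem 3) | $\Theta(L\tau^{-1/3}+\bar\sigma^2\lambda)$ |
| FedProxVR with SVRG (Theorem 3) | $\Theta(L\tau^{-1/2}+\bar\sigma^2\lambda)$ |
| Best algorithm (Theorems 1 and 2) | $\tilde\Theta(\sqrt{\lambda L}\,\tau^{-1/4}+\bar\sigma\lambda)$ |

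*Table 1: Rounds when $\bar\sigma$ lies between a universal constant and $\sqrt{L/\lambda}$. Theorem 3 uses criterion (7).*

Sections 2 and 3 give the related works and the model. Section 4 contains the algorithm and its optimality, and Section 5 compares the estimators. All proofs are in the Appendix.

## 2 RELATED WORKS

Several works analyze local updates under gradient dissimilarity. The smooth non-convex bounds for FedProx [10, 25], and for local SGD under strong growth [20], do not improve on gradient descent. Luo et al. [11] obtain a gain for weakly convex losses, but their heterogeneity term still grows with $L$.

Variance reduced local methods have mostly been studied under Hessian similarity [14, 18]. Their upper bounds contain a term $L/\sqrt\tau$, while the corresponding term of the lower bound in [18] is $L/\tau$. For convex problems, intermittent communication is treated in [23]. Novoselov et al. [17] show that convex interpolating samples, when reused, give effective smoothness $L/\tau$.

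On one machine, Zhou and Gu [27] prove tight lower bounds for weakly convex finite sums under mean-square smoothness. Such constructions hide information in rare samples of large curvature, which individual smoothness forbids. Peng et al. [19] recently overcame this obstacle for non-convex and Polyak–Łojasiewicz sums by spreading a weak signal over all samples. We also use a weak signal. Ours must survive exact gradients, parallel devices and near-convexity. On the other hand, [19] permits arbitrary access to samples, and we do not.

Our algorithm combines the elastic penalty of [26], accelerated as in [8], with momentum across SVRG epochs [1] and a proximal outer loop [4, 6]. Our lower bound adapts the chain and soft projection of [5], the flat regions of [24], and the alternating split of [3]. Its recursion on overlaps is inspired by the PCA lower bound of [22].

## 3 SYSTEM MODEL

There are $N$ devices. Device $n$ holds a data set $\mathcal D_n$ of size $D_n$ and has weight $p_n=D_n/\sum_{n'}D_{n'}$. For $w\in\mathbb R^d$, let
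$$F_n(w)=\frac1{D_n}\sum_{i\in\mathcal D_n}f_i(w),\qquad \bar F(w)=\sum_np_nF_n(w).$$

**Assumption 1** (as in [7])**.** *Every $\nabla f_i$ is $L$-Lipschitz. Every $F_n$ is $\lambda$-weakly convex, meaning that $F_n+\frac\lambda2\|\cdot\|^2$ is convex, where $0<\lambda\le L$. For all $w$ and $n$,*
$$\|\nabla F_n(w)-\nabla\bar F(w)\|\le\sigma_n\|\nabla\bar F(w)\|,\qquad\text{where }\sum_np_n\sigma_n^2\le\bar\sigma^2 .$$

We also assume $\bar F(0)-\inf\bar F\le\Delta$ and write $\kappa=L/\lambda$. The letters $c,C$ denote positive universal constants whose values may change. Throughout, $\epsilon\le c\lambda\Delta/\kappa$ for a sufficiently small $c$.

In one **round**, each device may make the following queries, adaptively and in any order:

- One *anchor query*, which returns $\nabla F_n$ at a chosen point.
- At most $\tau$ *sample queries*. The device chooses two points $w,w'$ and receives $\nabla f_i(w)$ and $\nabla f_i(w')$ for a fresh uniform $i\in\mathcal D_n$.

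All parties then exchange arbitrary messages. Memory, computation and shared randomness are unrestricted, and the query points need not lie in the span of earlier gradients. These are the oracles used by FedProxVR. They combine the mixed oracle of [12] with the two-point oracle of [2].

For $N\ge2$, let $T^*(\tau)$ be the least number of rounds in which some algorithm outputs $\hat w$ with $\mathbb E\|\nabla\bar F(\hat w)\|^2\le\epsilon$ on every such instance, in any dimension and for any data sizes.

We measure intermediate progress by the Moreau envelope
$$M(w)=\min_z\big\{\bar F(z)+2\lambda\|z-w\|^2\big\}.\tag{1}$$
From any $w$, a **finishing step** of $O(\sqrt\kappa\log2\kappa)$ rounds finds $\hat w$ with $\|\nabla\bar F(\hat w)\|\le2\|\nabla M(w)\|$ (Appendix A.1). This cost is $O(\lambda\Delta/\epsilon)$.

## 4 ALGORITHM DESIGN AND ANALYSIS

### 4.1 Algorithm Design

**Local model update:** Let $\phi$ be an average of sample losses $\phi_i$. The local loop of [7], with anchor $x$, sets $y_0=x$ and $v_0=\nabla\phi(x)$, and computes
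$$y_{t+1}=\frac{y_t-\eta v_t+\eta\mu x}{1+\eta\mu},\qquad 0\le t<\tau.\tag{2}$$
For $t\ge1$ it draws a fresh sample $i$ and uses
$$v_t=\begin{cases}\nabla\phi_i(y_t)-\nabla\phi_i(x)+v_0&\text{(SVRG)},\\ \nabla\phi_i(y_t)-\nabla\phi_i(y_{t-1})+v_{t-1}&\text{(SARAH)}.\end{cases}$$
Let $\hat y$ be the average of $y_1,\dots,y_\tau$ with weights proportional to $(1+\eta\mu)^t$.

**Global model update:** Each stage approximately solves problem (1). Devices keep their own models, which are tied together by a penalty of strength $\nu$. Each device anchors at its own extrapolated model. The momentum weights $\beta_r\in(0,1]$ are defined by $\beta_1=1$ and $(1-\beta_{r+1})/\beta_{r+1}^2=1/\beta_r^2$, so $\beta_r\le2/(r+1)$.

**Algorithm 1** FedProxVR+

1. Set $\nu=32(1+\bar\sigma^2)\lambda+L/\sqrt\tau$, $\mu=2\nu$, $\eta=1/(100\nu\tau)$, $K=\lceil21\sqrt{\nu/\lambda}\rceil$, $S=\lceil64\lambda\Delta/\epsilon\rceil$ and $\bar w^{(0)}=0$.
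2. For $s=0,\dots,S-1$:
   - Set $a_n=b_n=\bar w^{(s)}$ for all $n$.
   - For $r=1,\dots,K$, perform one round:
     - Form $x_n=(1-\beta_r)a_n+\beta_rb_n$ and $\bar x=\sum_np_nx_n$.
     - Device $n$ runs (2) with SVRG and anchor $x_n$ on $\phi(w)=F_n(w)+2\lambda\|w-\bar w^{(s)}\|^2+\nu\langle x_n-\bar x,w\rangle$.
     - It sets $a_n\leftarrow\hat y$ and $b_n\leftarrow b_n+(y_\tau-x_n)/\beta_r$, and sends both.
   - Set $\bar w^{(s+1)}=\sum_np_na_n$.
3. Apply the finishing step to $\bar w^{(s)}$ for a uniform $s\in\{0,\dots,S-1\}$.

### 4.2 Convergence Analysis

We compare the local iterates with an arbitrary point $z$. Unlike a bound on the local gradient norm, such a comparison survives averaging.

**Lemma 1.** *Let the $\phi_i$ be $L$-smooth and let $\phi$ be $\lambda$-weakly convex, with $\mu>0$, $0\le\lambda\le\mu/2$ and $\eta\le1/(4L)$. Define*
$$\omega_{t,j}=\frac{\eta(1+\eta\lambda)^{t-j}}{(1+\eta\mu)^{t-j+1}},\qquad\alpha_t=\sum_{j=1}^t\omega_{t,j},\qquad\phi^x=\phi+\frac\mu4\|\cdot-x\|^2 .$$
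*For every fixed $z$ and $t\le\tau$,*
$$\mathbb E\|y_t-z\|^2\le(1+\lambda\alpha_t)\|x-z\|^2+2\sum_{j=1}^t\omega_{t,j}\big(\phi(z)-\chi_j\big)\tag{3}$$
*in each of the following cases:*

*a) SVRG is used, $\eta\le\mu/(8L^2)$, and $\chi_j=\mathbb E\phi^x(y_j)$;*

*b) SARAH is used, $\eta\le\mu^2/(16L^2(L+\mu))$, and $\chi_j=\inf\phi^x$.*

Define
$$\mathcal R(\tau)=\min\Big\{\sqrt{\lambda L},\ \sqrt{\lambda L}\,\tau^{-1/4}+(1+\bar\sigma)\lambda\Big\}.$$

**Theorem 1.** *FedProxVR+ achieves $\mathbb E\|\nabla\bar F(\hat w)\|^2\le\epsilon$ in $O(\sqrt{\lambda\nu}\,\Delta/\epsilon)$ rounds. Moreover, $T^*(\tau)\le C\,\mathcal R(\tau)\Delta/\epsilon$.*

**Theorem 2.** *There is a universal constant $C_0$ such that the following hold for all $N\ge2$ and $\tau\ge1$.*

*a) Even if all devices hold the same data,*
$$T^*(\tau)\ge\frac{c\,\min\{L\tau^{-1/2},\ \sqrt{\lambda L}\,\tau^{-1/4}\}}{\log(N\tau L\Delta/\epsilon)}\cdot\frac\Delta\epsilon .\tag{4}$$

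*b) If $\bar\sigma\ge C_0$, then*
$$T^*(\tau)\ge c\,\min\{\bar\sigma\lambda,\sqrt{\lambda L}\}\,\frac\Delta\epsilon .\tag{5}$$

The minimum in (4) equals $\sqrt{\lambda L}\,\tau^{-1/4}\ge\lambda$ when $\tau\le\kappa^2$. For larger $\tau$ we have $\sqrt{\lambda L}\,\tau^{-1/4}<\lambda$. The two theorems therefore give the following.

**Corollary 1.** *If $\tau\le\kappa^2$ or $\bar\sigma\ge C_0$, then*
$$\frac{c\,\mathcal R(\tau)}{\log(N\tau L\Delta/\epsilon)}\cdot\frac\Delta\epsilon\ \le\ T^*(\tau)\ \le\ C\,\mathcal R(\tau)\frac\Delta\epsilon .$$

**Remark 1.**

(1) Up to the logarithm, heterogeneity costs nothing while $\tau\le\kappa^2/(1+\bar\sigma^2)^2$. For $\bar\sigma\ge C_0$, local iterations beyond this number save only a constant factor.

(2) For identical data and $\lambda=L$, bound (4) is $\tilde\Omega(L\Delta/(\sqrt\tau\epsilon))$. SARAH on a single device attains this [16], so additional devices help by at most the logarithm.

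(3) The idea behind (4) is to add a random quadratic to every sample of a hard chain. A device learns about one direction of the chain at a rate proportional to its squared overlap with the preceding directions. Within a round, these overlaps decay geometrically along the chain. After logarithmically many links they fall into a flat region, where even an exact gradient reveals nothing.

### 4.3 Optimizing the Training Time

As in [7], a round costs $d_{com}+\tau d_{cmp}$, where $d_{com}$ is the communication delay and $d_{cmp}$ is the delay of one local iteration. Any delay for the anchor can be included in $d_{com}$. Let $\gamma=d_{cmp}/d_{com}\le1$.

**Corollary 2.** *If $\gamma\ge\kappa^{-2}$ or $\bar\sigma\ge C_0$, then, up to a logarithmic factor,*
$$\min_\tau\,T^*(\tau)(d_{com}+\tau d_{cmp})\asymp d_{com}\min\Big\{\sqrt{\lambda L},\ \sqrt{\lambda L}\,\gamma^{1/4}+(1+\bar\sigma)\lambda\Big\}\frac\Delta\epsilon .\tag{6}$$

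The upper bound is Theorem 1 with $\tau=\lceil1/\gamma\rceil$. The lower bound follows from Theorem 2 and the inequality $(1+\gamma\tau)\tau^{-a}\ge\gamma^a\sqrt{1+\gamma\tau}$ for $a\in\{\frac14,\frac12\}$. The square root absorbs the growth of $\log\tau$ beyond $\tau=1/\gamma$. Thus it is near-optimal for devices to compute for as long as they communicate.

## 5 COMPARISON OF SVRG AND SARAH

We now turn to FedProxVR as published. In round $s+1$, every device runs (2) on $\phi=F_n$ with anchor $\bar w^{(s)}$. It returns $y_{t'}$ for an independent uniform $t'\in\{0,\dots,\tau\}$, and $\bar w^{(s+1)}$ is the weighted average of the returned models. We use the criterion
$$\frac1T\sum_{s=0}^{T-1}\mathbb E\|\nabla M(\bar w^{(s)})\|^2\le\epsilon ,\tag{7}$$
which the finishing step converts into $\mathbb E\|\nabla\bar F(\hat w)\|^2\le4\epsilon$.

**Theorem 3.** *Let $a=1/2$ for SVRG and $a=1/3$ for SARAH.*

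*a) With $\mu=64(1+\bar\sigma^2)\lambda+L\tau^{-a}$ and $\eta=1/(32\mu\tau)$, FedProxVR satisfies (7) for all $T\ge134\mu\Delta/\epsilon$.*

*b) Let $2\le\bar\sigma\le\sqrt\kappa$. For every $\eta>0$ and $\mu\ge0$, there is an instance with at most two devices on which (7) fails for all $T\le c(L\tau^{-a}+\bar\sigma^2\lambda)\Delta/\epsilon$.*

**Remark 2.**

(1) Suppose each device has $D$ samples, with $D$ even, and $4\lambda\le\bar\sigma^2\lambda\le L/\sqrt D$. With the best $\tau$, a device evaluates $\Theta(D^{1/2}L\Delta/\epsilon)$ sample gradients under SVRG and $\Theta(D^{2/3}L\Delta/\epsilon)$ under SARAH, anchors included. The standard non-convex rates on one machine have these exponents in the opposite order [16, 21].

(2) SARAH keeps the error of its first, large steps for the whole round. This error moves the model in directions that are flat for the device's own loss, but that may be steep for another device.

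## 6 CONCLUSIONS

We determined the round complexity and training time of variance reduced FL up to a logarithm, and separated its two standard estimators. The bounds need not match when both $\tau>\kappa^2$ and $0<\bar\sigma<C_0$. Theorem 2a concerns gradients of fresh samples at two points, and it uses the absence of a variance bound in Assumption 1. It does not cover unlimited reuse of a sample. Theorem 3b concerns fixed parameters.

## A REVIEW OF USEFUL EXISTING RESULTS

### A.1 The Moreau envelope

Problem (1) is $3\lambda$-strongly convex and $5L$-smooth. Its solution $z$ satisfies $\nabla M(w)=4\lambda(w-z)=\nabla\bar F(z)$ [6]. Also $\inf\bar F\le M\le\bar F$, and for every $w'$,
$$M(w')\le M(w)+2\lambda\big(\|w'-z\|^2-\|w-z\|^2\big).\tag{8}$$

After $K$ steps from $w$, Nesterov's method has objective gap at most $10L\|w-z\|^2/K^2$ on (1). Hence $O(\sqrt\kappa)$ rounds of anchor queries halve the squared distance to $z$. Repeating this $O(\log2\kappa)$ times gives $\|\hat w-z\|\le\|\nabla M(w)\|/L$. This is the finishing step.

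### A.2 Probability

We use the chain rule and data processing for the KL divergence, and the Donsker–Varadhan inequality
$$\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X.$$
A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has norm at most $5/2$ with probability tending to one as $d\to\infty$.

Let $\Pi$ project onto a uniformly random subspace of dimension $m'\le m$ inside a fixed subspace of dimension $d'\ge d/2$. For fixed $y$ with $\|y\|\le1$, the moments of the Beta distribution give $\mathbb E\|\Pi y\|^{2r}\le\prod_{i<r}(m'+2i)/(d'+2i)$. These are at most the moments of $2/d$ times a chi-squared variable with $m$ degrees of freedom. Thus
$$\mathbb E\|\Pi y\|^2\le2m/d,\qquad\mathbb E\exp\big(d\|\Pi y\|^2/8\big)\le2^{m/2}.\tag{9}$$

## B PROOF OF LEMMA 1

Let $J=\phi+\frac\mu2\|\cdot-x\|^2$, $d_t=y_{t+1}-y_t$ and $e_t=v_t-\nabla\phi(y_t)$. Smoothness and weak convexity give
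$$\phi(y_{t+1})-\phi(z)\le\langle v_t-e_t,y_{t+1}-z\rangle+\tfrac L2\|d_t\|^2+\tfrac\lambda2\|y_t-z\|^2 .$$
The point $y_{t+1}$ minimizes the quadratic $\langle v_t,\cdot\rangle+\frac1{2\eta}\|\cdot-y_t\|^2+\frac\mu2\|\cdot-x\|^2$. Its value at $z$ exceeds its minimum by $\frac{1+\eta\mu}{2\eta}\|z-y_{t+1}\|^2$. Therefore
$$\begin{aligned}(1+\eta\mu)\|y_{t+1}-z\|^2\le{}&(1+\eta\lambda)\|y_t-z\|^2+\eta\mu\|x-z\|^2+2\eta\big(\phi(z)-J(y_{t+1})\big)\\&-(1-\eta L)\|d_t\|^2-2\eta\langle e_t,y_{t+1}-z\rangle .\end{aligned}\tag{10}$$
Put $u_t=\mathbb E\|y_t-z\|^2-\|x-z\|^2$. Since $u_0=0$, (3) follows by unrolling
$$(1+\eta\mu)u_{t+1}\le(1+\eta\lambda)u_t+\eta\lambda\|x-z\|^2+2\eta\big(\phi(z)-\chi_{t+1}\big).\tag{11}$$
We prove (11) for each estimator.

### B.1 SVRG

Here $\mathbb E\langle e_t,y_t-z\rangle=0$, and
$$\mathbb E\|e_t\|^2\le L^2\mathbb E\|y_t-x\|^2\le2L^2\,\mathbb E\big(\|y_{t+1}-x\|^2+\|d_t\|^2\big).$$
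Since $4\eta^2L^2\le\min\{1/4,\eta\mu/2\}$,
$$-2\eta\,\mathbb E\langle e_t,d_t\rangle\le2\eta^2\mathbb E\|e_t\|^2+\tfrac12\mathbb E\|d_t\|^2\le\tfrac{\eta\mu}2\mathbb E\|y_{t+1}-x\|^2+\tfrac34\mathbb E\|d_t\|^2 .$$
Substituting in (10) gives (11).

### B.2 SARAH

Here $e_t$ is a martingale with $e_0=0$. Hence $\mathbb Ee_t=0$ and $\mathbb E\|e_t\|^2\le L^2V$, where $V=\sum_{t<\tau}\mathbb E\|d_t\|^2$.

Let $y^*$ minimize $J$, which is $\mu/2$-strongly convex. For $t\ge1$ we have $\mathbb E\langle e_t,y_t-y^*\rangle=\mathbb E\langle e_{t-1},y_t-y^*\rangle$. Telescoping and Young's inequality give
$$-\sum_{t<\tau}\mathbb E\langle e_t,d_t\rangle=-\mathbb E\langle e_{\tau-1},y_\tau-y^*\rangle\le\frac{L^2V}\mu+\mathbb EJ(y_\tau)-J(y^*).$$
Inequality (10) holds pathwise, so we may take $z=y_t$ in it and sum over $t$:
$$\big(2-\eta L-2\eta L^2/\mu\big)V\le2\eta\big(J(x)-J(y^*)\big)\le\eta(L+\mu)\|x-y^*\|^2 .$$
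The coefficient of $V$ is at least one, so $\mathbb E\|e_t\|^2\le\mu^2\|x-y^*\|^2/16$. For fixed $z$, it follows that
$$-\mathbb E\langle e_t,y_{t+1}-z\rangle=-\mathbb E\langle e_t,y_{t+1}-x\rangle\le\tfrac\mu8\big(\mathbb E\|y_{t+1}-x\|^2+\|y^*-x\|^2\big).$$
Also, for every $y$,
$$J(y)\ge\tfrac12\big(J(y)+J(y^*)\big)\ge\inf\phi^x+\tfrac\mu8\big(\|y-x\|^2+\|y^*-x\|^2\big).$$
Substituting both bounds in (10) gives (11). ∎

## C PROOF OF THEOREM 1

Condition on $w=\bar w^{(s)}$, and let $z$ solve (1). For tuples $\mathbf a=(a_n)$, use the norm $\|\mathbf a\|^2=\sum_np_n\|a_n\|^2$ and the mean $\bar a=\sum_np_na_n$. Define the convex function
$$P(\mathbf a)=\sum_np_n\big(F_n(a_n)+2\lambda\|a_n-w\|^2\big)+\frac\nu2\sum_np_n\|a_n-\bar a\|^2 .$$
Its last term is convex and $\nu$-smooth, with gradient $(\nu(a_n-\bar a))_n$.

**One round.** The local loss in Algorithm 1 is convex and has $5L$-smooth samples. Since $\nu^2\tau\ge L^2$, Lemma 1a applies with $(5L,0)$ in place of $(L,\lambda)$. Moreover,
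$$\alpha:=\alpha_\tau\ge\eta\tau(1+\eta\mu)^{-\tau}\ge1/(103\nu).$$
By Jensen's inequality, for every $z_n'$ determined before the round,
$$\mathbb E\Big[\phi(\hat y)+\frac\nu2\|\hat y-x_n\|^2\Big]\le\phi(z'_n)+\frac{\|x_n-z'_n\|^2-\mathbb E\|y_\tau-z'_n\|^2}{2\alpha}.$$
Average over the devices. Bound the penalty at the new tuple $\mathbf a^+$ by smoothness, and at $\mathbf z'$ by convexity. This gives
$$\mathbb EP(\mathbf a^+)\le P(\mathbf z')+\frac{\|\mathbf x-\mathbf z'\|^2-\mathbb E\|\mathbf y_\tau-\mathbf z'\|^2}{2\alpha}.$$

**One stage.** Let $\mathbf z=(z,\dots,z)$ and take $\mathbf z'=(1-\beta_r)\mathbf a+\beta_r\mathbf z$. Then $\mathbf x-\mathbf z'=\beta_r(\mathbf b-\mathbf z)$ and $\mathbf y_\tau-\mathbf z'=\beta_r(\mathbf b^+-\mathbf z)$. By convexity of $P$,
$$\mathbb E\left[\frac{P(\mathbf a^+)-P(\mathbf z)}{\beta_r^2}+\frac{\|\mathbf b^+-\mathbf z\|^2}{2\alpha}\right]\le\frac{1-\beta_r}{\beta_r^2}\big(P(\mathbf a)-P(\mathbf z)\big)+\frac{\|\mathbf b-\mathbf z\|^2}{2\alpha}.$$
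This telescopes exactly. At the end of the stage,
$$\mathbb EP(\mathbf a)-P(\mathbf z)\le\frac{2\|w-z\|^2}{\alpha K^2}\le\frac\lambda2\|w-z\|^2 .\tag{12}$$

The gradient of $F_n+2\lambda\|\cdot-w\|^2$ at $z$ is $\zeta_n=\nabla F_n(z)-\nabla\bar F(z)$. These vectors have mean zero, and Assumption 1 gives $\sum_np_n\|\zeta_n\|^2\le16\bar\sigma^2\lambda^2\|w-z\|^2$. Strong convexity now yields
$$\begin{aligned}P(\mathbf a)-P(\mathbf z)&\ge\frac{3\lambda}2\|\bar a-z\|^2+\sum_np_n\Big(\langle\zeta_n,a_n-\bar a\rangle+\frac\nu2\|a_n-\bar a\|^2\Big)\\&\ge\frac{3\lambda}2\|\bar a-z\|^2-\frac\lambda4\|w-z\|^2 .\end{aligned}$$
Together with (12), this shows $\mathbb E\|\bar w^{(s+1)}-z\|^2\le\frac12\|w-z\|^2$.

**All stages.** By (8), $\mathbb EM(\bar w^{(s+1)})\le M(w)-\|\nabla M(w)\|^2/(16\lambda)$. A uniform stage therefore has $\mathbb E\|\nabla M\|^2\le16\lambda\Delta/S\le\epsilon/4$, and the finishing step gives accuracy $\epsilon$. The total number of rounds is $O(\sqrt{\lambda\nu}\,\Delta/\epsilon)$.

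Alternatively, each stage can halve the squared distance as in Appendix A.1. This takes $O(\sqrt{\lambda L}\,\Delta/\epsilon)$ rounds in total. The better of the two methods gives $\mathcal R(\tau)$. ∎

## D PROOF OF THEOREM 2

### D.1 A chain with bounded divergence

Fix integers $k\ge1$ and $m\ge3k^2$, and a number $\delta\in[0,\frac12]$. Let
$$\psi(t)=\tfrac12(|t|-\delta)_+^2,\qquad u(t)=\min\{(|t|-\delta)_+,\,1-t\}.$$
For $x\in\mathbb R^m$, *link* 1 is $\psi((1-x_1)_+)$, and link $j\ge2$ is $\psi(x_{j-1}-x_j)$. Define
$$g(x)=\sum_{j=1}^m(\text{link }j)-k^{-2}\sum_{j=1}^m\int_0^{x_j}u(t)\,dt .$$
Obtain $g^o$ by doubling the odd links and deleting the even ones, and $g^e$ by the reverse. Then $g=(g^o+g^e)/2$. All three functions are 5-smooth and $k^{-2}$-weakly convex, and
$$g(0)-\inf g\le\tfrac12+\tfrac m{4k^2}\le m/k^2.$$

**Lemma 2.** *For $\delta=c/m^2$ with $c$ small enough, and all $x$:*

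*(i) $\|\nabla g^o(x)-\nabla g(x)\|=\|\nabla g^e(x)-\nabla g(x)\|\le Ck\|\nabla g(x)\|$;*

*(ii) $\|\nabla g(x)\|\ge ck^{-3/2}$ if some $x_j<3/4$;*

*(iii) $\langle\nabla g(x),x\rangle\ge-2m\|\nabla g(x)\|$.*

**Proof:** Let $q_j$ be $\psi'$ at the argument of link $j$, with $q_{m+1}=0$. Put $q'_j=q_j-q_{j+1}$ and $r=-\nabla g(x)$. Then
$$r_j=q'_j+k^{-2}u(x_j),\qquad\|\nabla g^o-\nabla g\|\le2\|q\|.$$

Assume first that $\delta=0$. Put $v_j=|u(x_j)|=\operatorname{dist}(x_j,\{0,1\})$ and $X=\|v\|/k+k\|r\|$, so that $\|q'\|\le X/k$. We show that
$$\|q\|\le10X\quad\text{and}\quad X\le Ck\|r\| .\tag{13}$$

*First inequality.* Split $\{1,\dots,m\}$ into intervals $I$ of length between $3k$ and $6k$. Each contains indices $j,j+k,j+2k$ with $v_j^2+v_{j+k}^2+v_{j+2k}^2\le\|v_I\|^2/k$. Two of these coordinates of $x$ have the same nearest point in $\{0,1\}$. Hence some $i\in I$ has $|q_i|\le\sqrt2\,k^{-3/2}\|v_I\|$.

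All other entries of $q_I$ are within $\sqrt{6k}\,\|q'_I\|$ of this one. Thus $\|q_I\|\le4\|v_I\|/k+6k\|q'_I\|$. Combining the intervals gives $\|q\|\le10X$.

*Second inequality.* Let $e_j=(x_j-1)_+$. Since $q_1e_1=0$, summation by parts gives
$$-\langle r,e\rangle=\sum_{j\ge2}(x_j-x_{j-1})(e_j-e_{j-1})+k^{-2}\|e\|^2\ge k^{-2}\|e\|^2 .$$
So $\tilde r=r+2k^{-2}e$ has norm at most $3\|r\|$. Extend $q,v,\tilde r$ by zero to $\mathbb Z$. Because $v_j=u(x_j)+2e_j$ for $1\le j\le m$, and $q_1\ge0$,
$$q_j-q_{j+1}+k^{-2}v_j\le\tilde r_j\qquad\text{for all }j\in\mathbb Z .$$
Let $P_l$ be the moving average over $l$ consecutive indices. Take $l=\lceil k/100\rceil$ and $l'=2\cdot10^6k$. We have three estimates.

- Averaging the last display gives $k^{-2}\|P_{l'}v\|\le3\|r\|+2\|q\|/l'$, since $v\ge0$.
- The quantity $l\|P_lv\|^2=\sum_{i,j}(1-|i-j|/l)_+v_iv_j$ increases with $l$. Hence $\|P_lv\|\le\sqrt{l'/l}\,\|P_{l'}v\|$.
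- We have $|v_j-v_{j-1}|\le|q_j|$ for $2\le j\le m$. Compare each $v_j$ with the average over a window inside $\{1,\dots,m\}$ that starts or ends at $j$. This gives $\|v\|\le\sqrt2\|P_lv\|+2(l-1)\|q\|$.

Together they yield
$$\frac{\|v\|}k\le Ck\|r\|+\Big(\frac{2\sqrt2\,k}{\sqrt{ll'}}+\frac{2(l-1)}k\Big)\|q\|\le Ck\|r\|+0.4X,$$
which proves (13).

*Parts (i) and (ii) when some $x_j<3/4$.* Let $U(t)=\int_{\min(t,1)}^1|u|$ and $x_0=\max(1,x_1)$. Then $U(x_0)=0$, $U(x_j)\ge1/32$, and $U(x_i)-U(x_{i-1})\le v_i|q_i|+q_i^2/2$ for each $i$. Hence
$$1/32\le\|v\|\|q\|+\|q\|^2/2\le60kX^2.$$
By (13), $\|r\|\ge ck^{-3/2}$. Passing to $\delta>0$ does not increase $\|q\|$, and it changes $r$ by at most $3\delta\sqrt m\le\|r\|/2$. So (i) and (ii) hold at such points.

*Part (i) when all $x_j\ge3/4$.* Here $u(x_j)=1-x_j$, also for $\delta>0$. Summation by parts gives $\langle r,\mathbf 1-x\rangle\ge\|q\|^2+k^{-2}\|\mathbf 1-x\|^2$. Thus $\|q\|\le k\|r\|/2$.

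*Part (iii).* Link 1 contributes at least $-1/4$ to $\langle\nabla g(x),x\rangle$, and the other links contribute nonnegative amounts. Also $-tu(t)\ge t^2/2-1$. The inner product is therefore nonnegative when $\|x\|\ge2m$. Otherwise, apply Cauchy–Schwarz. ∎

### D.2 Random embedding

Let $\Phi=(\theta_1,\dots,\theta_m)$ be a uniformly random orthonormal frame in $\mathbb R^d$, with $d\ge2m$. Let $R=8m$. Define $\rho(w)=\varrho(\|w\|/R)\,w$, where $\varrho$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Then $\|\rho\|\le2R$, $\|D\rho\|\le C$, and $D\rho$ is $(C/R)$-Lipschitz. Set
$$G(w)=g(\Phi^\top\rho(w))+C_*(\|w\|-R/2)_+^2,$$
and define $G^o,G^e$ from $g^o,g^e$ in the same way.

**Lemma 3.** *For a large universal $C_*$, there are universal $C_1,C_2\ge1$ such that:*

*(i) $G,G^o,G^e$ are $C_2$-smooth and $k^{-2}$-weakly convex, and $G(0)-\inf G\le m/k^2$;*

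*(ii) $\|\nabla G^o-\nabla G\|=\|\nabla G^e-\nabla G\|\le C_1k\|\nabla G\|$ everywhere;*

*(iii) $\|\nabla G(w)\|\ge ck^{-3/2}$ whenever $\langle\theta_m,\rho(w)\rangle<3/4$.*

**Proof:** In each function, the first term has a $C$-Lipschitz gradient of norm at most $CR$. For $\|w\|\ge R$, the second term has Hessian at least $C_*I$ and gradient norm at least $C_*R$. Taking $C_*$ large proves the claims in this region.

For $\|w\|\le R$ we have $\rho(w)=w$, and the second term is convex. Here $\nabla G=\Phi\nabla g+tw$ with $t\ge0$, and $t=0$ unless $\|w\|\ge4m$. In the latter case, Lemma 2(iii) bounds the angle between $\Phi\nabla g$ and $w$ by $120^\circ$. So $\|\nabla G\|\ge\|\nabla g\|/2$, and Lemma 2 applies. The bound on the gap is inherited from $g$. ∎

Let $G^{[J]}$ be $G$ with the columns of $\Phi$ after the $J$-th replaced by zero. Let $\Pi_j$ project onto $\operatorname{span}(\theta_j,\dots,\theta_m)$. The flat regions of $\psi$ and $u$ imply, for $J\ge1$,
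$$\|\Pi_J\rho(w)\|\le\delta/2\ \Longrightarrow\ \nabla G(w)=\nabla G^{[J]}(w).\tag{14}$$

### D.3 Identical devices with smooth samples

First suppose that every sample query draws a fresh loss
$$G(w)+\tfrac\varsigma2\,w^\top(W+W^\top)w+\langle b,w\rangle .\tag{15}$$
Here $W$ has independent $\mathcal N(0,1/d)$ entries, $b\sim\mathcal N(0,\tau R^2I)$, and $\varsigma=C_3\sqrt\tau$ for a large universal $C_3$. Anchor queries return $\nabla G$. We pass to finite data sets at the end.

Split each round into three *phases*: the sample queries before the anchor, the anchor, and the remaining sample queries. Allow communication after every phase, which can only help the algorithm. Treat the output as an anchor query in phase $3T+1$.

Fix an integer $\Lambda\ge1$ and suppose that $(3T+1)\Lambda\le m$. In the *truncated run*, phase $p$ is answered with $G^{[p\Lambda]}$ in place of $G$, using the same noise.

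**Lemma 4.** *Every point $w$ queried in phase $p$ of the truncated run satisfies*
$$\mathbb E\|\Pi_{p\Lambda}\rho(w)\|^2\le4R^2\big(2^{1-\Lambda}+Cm/d\big).$$

**Proof:** Put $J_0=(p-1)\Lambda$ and $J=p\Lambda$. Condition on the algorithm's random seed, the earlier phases and $\theta_1,\dots,\theta_{J_0}$. The remaining columns form a uniform frame in the orthogonal complement. For an anchor query the point is now fixed, and (9) proves the claim.

In a sample phase, let $Z$ be the list of replies to one device. Define
$$o_j=\sup_y\,\mathbb E\|\Pi_j\,y(Z)\|^2,$$
where $y$ ranges over measurable maps into the unit ball. Since $o_{J_0+1}\le1$, it suffices to prove
$$o_j\le\tfrac12o_{j-1}+Cm/d\qquad(J_0+2\le j\le J).\tag{16}$$

*A reference law.* Let $P$ be the law of $(\Phi,Z)$. Let $Q$ be its law when this device is answered with $G^{[j-1]}$ instead. Under $Q$, given $\theta_1,\dots,\theta_{j-1}$, the replies are independent of the later columns. The Donsker–Varadhan inequality and (9) give
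$$\tfrac d8\,o_j\le\mathrm{KL}(P\|Q)+m.\tag{17}$$

*The signal in one query.* Let $E=\nabla G^{[J]}-\nabla G^{[j-1]}$. We can write $E(w)=D\rho(w)^\top\Phi\nabla h(\Phi^\top\rho(w))$, where
$$h(x)=g(x_1,\dots,x_J,0,\dots,0)-g(x_1,\dots,x_{j-1},0,\dots,0).$$
The function $h$ is 10-smooth, depends only on $x_{j-1},\dots,x_J$, and has $\nabla h(0)=0$. For a query $(w,w')$, therefore,
$$\begin{aligned}\|E(w)-E(w')\|&\le C\|\Pi_{j-1}(\rho(w)-\rho(w'))\|+\frac CR\|w-w'\|\,\|\Pi_{j-1}\rho(w)\|\\&\le C\|w-w'\|\big(\|\Pi_{j-1}y\|+\|\Pi_{j-1}y'\|\big),\end{aligned}\tag{18}$$
where $y,y'$ lie in the unit ball and depend only on the query.

*The signal is a small shift of the noise.* If both points have norm above $2R$, then $E$ vanishes at both and the query contributes no divergence. Otherwise, assume $\|w\|\le2R$. If $w\ne w'$, put
$$n=\frac{w-w'}{\|w-w'\|},\qquad e=\frac{E(w)-E(w')}{\|w-w'\|},\qquad A=en^\top+ne^\top-\langle e,n\rangle nn^\top .$$
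If $w=w'$, put $A=0$ and $e=0$. Then $A$ is symmetric, $A(w-w')=E(w)-E(w')$, and $\|A\|_F\le3\|e\|\le C$.

Adding $E$ to both returned gradients has the same effect as shifting $W$ by $A/(2\varsigma)$ and $b$ by $E(w)-Aw$. The second shift has norm at most $CR$. By data processing, the divergence of this reply is at most
$$\frac{d\|A\|_F^2}{8\varsigma^2}+\frac C\tau .$$
By (18), $\mathbb E_P\|A\|_F^2\le Co_{j-1}$. The chain rule over the $\tau$ queries gives
$$\mathrm{KL}(P\|Q)\le Cd\,o_{j-1}/C_3^2+C.$$
For large $C_3$, this and (17) prove (16). ∎

At most $2N\tau m$ points are queried. Take $\Lambda=\lceil C\log(N\tau m)\rceil$ and $d$ large. By Lemma 4 and Markov's inequality, with probability at least $0.9$ every point in every phase $p$ satisfies $\|\Pi_{p\Lambda}\rho(w)\|\le\delta/2$. On this event, (14) shows by induction that the true and truncated runs coincide. Lemma 3(iii) then gives $\|\nabla G(\hat w)\|\ge ck^{-3/2}$.

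**Finite data.** Give every device the same $2D$ losses (15), formed from $D$ independent pairs $(W,b)$ and their negatives. Then $F_n=G$ exactly. Choose $D$ so large that, with probability at least $0.9$, no pair is drawn twice with either sign. On that event, the draws have the law used above.

Next choose $d$ so large that all $\|W\|\le5/2$ with probability at least $0.9$. In that case every sample is $C_4\sqrt\tau$-smooth for a universal $C_4\ge1$. By averaging, there is a fixed instance with such samples on which $\|\nabla G(\hat w)\|\ge ck^{-3/2}$ with probability at least $0.7$.

### D.4 Heterogeneous devices

Give device 1 a total of $N-1$ copies of $G^o$, and give each other device one copy of $G^e$. Then $\bar F=G$, and Assumption 1 holds with $\sigma_n=C_1k$. Suppose that $2T<m$.

In round $s$ of the truncated run, answer each device using only the first $J$ columns. Choose $J\in\{2s-1,2s\}$ so that link $J+1$ is absent from that device's loss. Its queries in this round then depend on $\Phi$ only through those columns.

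For large $d$, (9) shows that with probability at least $0.9$ all queries satisfy $\|\Pi_{J+1}\rho(w)\|\le\delta/2$, and the output satisfies $\|\Pi_m\rho(\hat w)\|\le\delta/2$. Because link $J+1$ is absent, the true and truncated replies agree on this event. Again, some fixed instance has $\|\nabla G(\hat w)\|\ge ck^{-3/2}$ with probability at least $0.7$.

### D.5 Scaling

For $0<\ell\le L$, take $k=\lceil\sqrt{\ell/\lambda}\rceil$. Replace every loss $f(w)$ by $\ell\xi^2f(w/\xi)$, where $\xi^2=C\epsilon k^3/\ell^2$. This multiplies smoothness constants by $\ell$, preserves $\sigma_n$, and makes the device losses $\lambda$-weakly convex. The gradient bound becomes $\|\nabla\bar F(\hat w)\|^2\ge2\epsilon$, so the algorithm fails.

The initial gap is at most $C\epsilon km/\ell$. We may therefore take
$$m=\Big\lfloor\frac{c\,\ell\Delta}{k\epsilon}\Big\rfloor,\qquad\text{where}\quad\frac\ell k\ge\frac12\min\{\ell,\sqrt{\lambda\ell}\}.$$
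If $\ell\ge\lambda$, our restriction on $\epsilon$ ensures $m\ge3k^2$. If $\ell<\lambda$, then $k=1$, and either $m\ge3$ or the claimed bound follows from $T^*\ge1$. The latter holds because an algorithm without queries fails on one of the two losses $\frac L2(w\pm\sqrt{2\Delta/L})^2$.

For part a, take $\ell=L/(C_4\sqrt\tau)$. Section D.3 gives $4T^*\ge3T^*+1>m/\Lambda$, which implies (4).

For part b, take $C_0=2C_1$ and $\ell=\min\{L/C_2,\ \lambda\bar\sigma^2/C_0^2\}$. Then $C_1k\le\bar\sigma$. Section D.4 gives $T^*\ge m/2$, which implies (5). ∎

## E PROOF OF THEOREM 3

### E.1 Upper bound

The parameters satisfy Lemma 1, because $\mu^2\tau\ge L^2$ in both cases and $\mu^3\tau\ge L^3$ for SARAH. Also,
$$\alpha:=\mathbb E\alpha_{t'}\ge\tfrac12\eta\tau e^{-1/32}\ge1/(67\mu).$$

Condition on $x=\bar w^{(s)}$ and let $z$ solve (1) at $x$. Put $g=\nabla\bar F(z)=4\lambda(x-z)$ and $g_n=\nabla F_n(z)$. Weak convexity gives
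$$F_n(y)\ge F_n(z)+\langle g_n,y-z\rangle-\lambda\|x-z\|^2-\lambda\|y-x\|^2 .$$
Since $\mu\ge8\lambda$, it follows that
$$\inf_y\Big\{F_n(y)+\frac\mu4\|y-x\|^2\Big\}\ge F_n(z)+\langle g_n,x-z\rangle-\lambda\|x-z\|^2-\frac{2\|g_n\|^2}\mu .$$
Insert this in (3) and average over the devices. Using Jensen's inequality and $\sum_np_n\|g_n\|^2\le(1+\bar\sigma^2)\|g\|^2$, we get
$$\mathbb E\|\bar w^{(s+1)}-z\|^2-\|x-z\|^2\le-2\alpha\|g\|^2\Big(\frac1{4\lambda}-\frac3{32\lambda}-\frac1{32\lambda}\Big)=-\frac{\alpha\|g\|^2}{4\lambda}.$$
By (8), $M$ decreases in expectation by at least $\alpha\|\nabla M(x)\|^2/2$. Summing over the rounds proves part a.

### E.2 Lower bound

Let $h=\eta/(1+\eta\mu)$ and $r=1-h\mu\in(0,1]$. Update (2) becomes
$$y_{t+1}-x=r(y_t-x)-hv_t.$$
Put $H_t=h\sum_{i<t}r^i$ and $H=H_\tau$. Then $H\le h\tau$, $\mu H\le1$, and $H_t\ge tH/\tau$ by concavity. Translating an instance lets us choose the starting point freely.

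**Short rounds are slow.** Take one device with one loss on $\mathbb R$, whose derivative is $Lw$ clipped to $[-g,g]$, where $g^2=2\epsilon$. Start at $\Delta/g$. Each round moves the model by at most $gH$, and $M'=g$ on $[\Delta/(2g),\infty)$. So (7) fails for all $T\le\Delta/(4\epsilon H)$.

It remains to show that (7) fails for every $T$ on some instance unless
$$H\le\frac{32}{\bar\sigma^2\lambda}\quad\text{and}\quad H\le\frac{C\tau^a}L.\tag{19}$$
In each instance below, $\bar F$ is a positive definite quadratic form. We start at an eigenvector with $\bar F(\bar w^{(0)})=\Delta$ and eigenvalue $b\in[\lambda/64,L]$. Then
$$\|\nabla M(\bar w^{(0)})\|^2=\frac{2b\Delta}{(1+b/(4\lambda))^2}>\epsilon .$$
It suffices to show that $\mathbb E\|\nabla M(\bar w^{(s)})\|^2$ never falls below this value.

**Large steps.** Suppose $hL\ge4$, so that $\mu\le L/4$. For one device with loss $Lw^2/2$,
$$y_t=\frac{\mu+L(r-hL)^t}{L+\mu}\,x,$$
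and hence $|y_t|\ge|x|$ for all $t$. From now on assume $hL<4$.

**Heterogeneity.** Let $\tan\vartheta=2/\bar\sigma$ with $\vartheta\in(0,\pi/4]$, and let $K=\lambda\bar\sigma^2/4\le L/4$. Give two devices one quadratic form each on $\mathbb R^2$. Their Hessians have eigenvalue $-\lambda/4$ along $(\cos\vartheta,\pm\sin\vartheta)$ and eigenvalue $K$ in the orthogonal direction.

The mean Hessian is diagonal. Its first entry is $b=\frac34\lambda\cos^2\vartheta$, and its second entry is at least $b$. The off-diagonal entries of the two Hessians have magnitude $(K+\lambda/4)\sin\vartheta\cos\vartheta\le\bar\sigma b$. So Assumption 1 holds.

Along an eigenvector with eigenvalue $e$, the first $t$ local steps multiply the model by $1-eh\sum_{i<t}(r-he)^i$. For $e=-\lambda/4$, this is at least $1+\lambda H_t/4$. For $e=K$, it is nonnegative because $hK\le1$.

The expected round map is therefore diagonal, with first entry at least $(1+\lambda H/8)\cos^2\vartheta$. This is at least one if $H\ge32/(\bar\sigma^2\lambda)$. Starting on the first axis and using Jensen's inequality shows that the first condition in (19) is necessary.

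**Estimator noise.** Now let $K=L/32$, so that $hK<1/8$. Device 1 has the two losses
$$\tfrac K2w_1^2\pm Kw_1w_2 ,$$
and device 2 has the same losses with the coordinates exchanged. Both $F_n$ are convex, $\sigma_n=1$, and $\bar F=K\|w\|^2/4$.

Suppose $KH\ge8$. Then $\mu\le K/8$ and $8\le1/(hK)\le\tau/8$. Put $q=r-hK$, which lies in $[1-2hK,1-hK]$.

Let $\xi_j=\pm1$ be the sign drawn by device 1 at step $j$, and fix $t\ge\tau/2$. The signs are orthonormal and have mean zero. Hence the variance of the second coordinate of $y_t$ is at least $\sum_{j=1}^{t-1}c_j^2$, where $c_j=\mathbb E[\xi_j(y_t)_2]$. Write $B_j$ for the Hessian sampled at step $j$.

*SARAH.* The steps satisfy $y_{j+1}-y_j=(rI-hB_j)(y_j-y_{j-1})$, and $y_1-y_0=-hK(x_1,0)$. By independence,
$$c_j=hK^2q^{j-1}H_{t-j}\,x_1 .$$
For $j\le\lceil1/(8hK)\rceil$ we have $q^{2(j-1)}\ge1/2$ and $H_{t-j}\ge H/4$. Therefore
$$\sum_jc_j^2\ge\frac{hK(KH)^2}{256}x_1^2\ge\frac{(KH)^3}{256\,\tau}x_1^2 .$$

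*SVRG.* Here $y_{j+1}-x=(rI-hB_j)(y_j-x)-hK(x_1,0)$, so
$$c_j=hK\,r^{t-1-j}\,\frac{K(1-q^j)}{K+\mu}\,x_1 .$$
The fraction is at least $1/2$ when $j\ge1/(hK)$. The number $l$ of such indices $j<t$ is at least $\tau/4$. By Cauchy–Schwarz, $h^2\sum_{i<l}r^{2i}\ge H_l^2/l\ge H^2/(4\tau)$. Therefore
$$\sum_jc_j^2\ge\frac{(KH)^2}{16\,\tau}x_1^2 .$$

Device 2 satisfies the same bounds with $x_2$. The devices are independent, each has weight $1/2$, and $t'\ge\tau/2$ with probability at least $1/2$. Thus
$$\mathbb E\big[\|\bar w^{(s+1)}\|^2\,\big|\,\bar w^{(s)}\big]\ge\|\bar w^{(s)}\|^2\cdot\begin{cases}(KH)^3/(2048\tau)&\text{(SARAH)},\\(KH)^2/(128\tau)&\text{(SVRG)}.\end{cases}$$
In both cases the factor exceeds one when $KH\ge13\tau^a$. So the second condition in (19) is necessary as well, and part b follows. ∎
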